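# Second-Order Converse and Achievability Bounds for Independent Noise under Composition in Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ queries in $\mathbb R^M$, each of $\ell_2$ sensitivity one, are released with independent additive noise, and that the releases together must be $(\epsilon,\delta)$-differentially private. Let $\mathcal V_{k,M}$ be the least mean squared error per release. For fixed $(\epsilon,\delta)$ satisfying a tangent condition, we prove that $\mathcal V_{k,M}=A_{k,M}+o(1/k)$ whenever $kM\to\infty$, where

$$A_{k,M}=kMv_0-\frac{2Mv_0}{M+2}\left(\sqrt{k+a}-\sqrt{k+b}\right)^2 .$$

Here $kMv_0$ is the error of exactly calibrated Gaussian noise, and $a,b$ are explicit functions of $\epsilon$ and $v_0$. When $a\ne b$, the best relative saving over Gaussian noise is therefore $\Theta(1/(k^2M))$. The converse allows arbitrary noise distributions that differ between releases. For large $k$ it needs no tangent condition, and its remainder is $\tilde O(k^{-2})$ uniformly in $M\ge1$. The bound is attained, even for adaptive queries, by Student $t$ noise with closed-form degrees of freedom, or by its compactly supported counterpart when $a<b$. When $a\neq b$, we also show that the generalized gamma noise designed for one release is worse than Gaussian noise in high dimension once $k$ passes an explicit threshold.

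## 1 Introduction

Gaussian noise is generally not the best noise for one private release. Wei et al. (2026) proved that, for $\delta$ below a threshold, its relative loss vanishes as the dimension $M$ grows. Anonymous (2027) computed the loss. Under a tangent condition on $(\epsilon,\delta)$, the optimal mean squared error (MSE) is $Mv_0-C(\epsilon,\delta)+O(1/M)$, and generalized gamma noise attains it. Under a second condition, that paper also finds the $1/M$ term and attains it with a closed-form generalized gamma (CGG) mechanism.

Mechanisms are usually run many times with fresh noise, and that paper names composition as a setting outside its scope. Stacking the queries does not reduce composition to one release. The stacked sensitivity set is a product of balls, so the single-release converse does not apply. Non-Gaussian spherical noise for the stacked query is also dependent across releases. This leaves two questions. **Q1:** How much of the saving survives $k$ independent releases? **Q2:** Which noise attains it?

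We normalize the sensitivity to one; for sensitivity $\Delta_2$, all errors are multiplied by $\Delta_2^2$. Write $P_h$ for the translate of a distribution $P$ by $h$, and $D_\epsilon$ for the hockey-stick divergence. The problem is

$$\inf_{P^1,\dots,P^k}\ \frac1k\sum_{j=1}^k\mathbb E_{Z\sim P^j}\|Z\|^2\quad\text{subject to}\quad D_\epsilon\Big(\bigotimes_jP^j\,\Big\|\,\bigotimes_jP^j_{h_j}\Big)\le\delta\ \text{ whenever all }\|h_j\|\le1. \tag{1}$$

**Definition 1 (Optimal error under composition).** For $k,M\ge1$, $\mathcal V_{k,M}$ is the value of (1) over all probability distributions $P^1,\dots,P^k$ on $\mathbb R^M$.

Let $v_0$ be the calibrated Gaussian variance for one release. Put

$$a=\epsilon^2v_0-1,\qquad b=\frac a4-\frac1{16v_0},\qquad C_k=2v_0\big(\sqrt{k+a}-\sqrt{k+b}\big)^2,\qquad A_{k,M}=kMv_0-\frac{M}{M+2}\,C_k ,$$

where the last two are defined for $k+b>0$. The number $C_1$ is the constant $C(\epsilon,\delta)$ above, and $C_k=\frac{v_0(a-b)^2}{2k}+O(k^{-2})$.

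Our answer to **Q1** has two parts.

- **Converse.** For fixed $k$, the tangent condition gives $\mathcal V_{k,M}\ge A_{k,M}-\tilde O(1/M)$ (Theorem 1). For every $(\epsilon,\delta)$ and all large $k$, we have $\mathcal V_{k,M}\ge A_{k,M}-\tilde O(1/k^2)$ uniformly in $M$ (Theorem 2).
- **Achievability.** In both regimes, $\mathcal V_{k,M}\le A_{k,M}+O(1/(k^2M))$ (Theorem 3).

For **Q2**, Student noise attains the bound in both regimes (Algorithm 1). Its shape has to change with $k$. At $(\epsilon,\delta)=(1,10^{-5})$, for each $k\ge9$ and all large $M$, the CGG shape is strictly worse than Gaussian noise however its scale is calibrated (Theorem 4).

Problem (1) is not a linear program, because product measures do not form a convex set. Moreover, when $M$ is small, the radius of the noise does not concentrate. The converse must therefore extract from privacy alone enough regularity to reach relative accuracy $o(1/(k^2M))$.

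## 2 Preliminaries

### 2.1 Differential privacy

Fix $\epsilon>0$ and $0<\delta<1$. Constants may depend on this pair, and $\tilde O$ hides a power of the logarithm of the large parameter. Let $D_\epsilon(P\|Q)=\sup_S[P(S)-e^\epsilon Q(S)]$. A mechanism is $(\epsilon,\delta)$-DP if $D_\epsilon\le\delta$ for its output distributions on any two neighboring data sets (Dwork et al., 2006).

Two unit-variance Gaussians at squared distance $u$ have divergence (Balle & Wang, 2018)

$$G(u)=\Phi\Big(\frac{\sqrt u}2-\frac\epsilon{\sqrt u}\Big)-e^\epsilon\Phi\Big(-\frac{\sqrt u}2-\frac\epsilon{\sqrt u}\Big).$$

Put $g(v)=G(1/v)$ and $g(0)=1$, and define $v_0$ by $g(v_0)=\delta$. For $k$ releases, Gaussian noise needs variance $kv_0$ per coordinate, so its MSE is $kMv_0$.

**Lemma 1 (Adaptive queries).** *Let $P$ have a radial, nonincreasing density $f$, and suppose $D_\epsilon(P^{\otimes k}\|P_{e_1}^{\otimes k})\le\delta$. Then adding independent draws from $P$ to $k$ adaptively chosen queries of sensitivity one is $(\epsilon,\delta)$-DP.*

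*Proof.* For every real $\epsilon'$,
$$1-D_{\epsilon'}(P\|P_h)=\int_0^\infty\operatorname{vol}\big(\{f>t\}\cap(\{e^{\epsilon'}f>t\}+h)\big)\,dt.$$
Both sets are balls, so the divergence is nondecreasing in $\|h\|$ (compare Wei et al., 2026, Lemma 4.2). The pair $(P,P_{e_1})$ thus dominates each release at every $\epsilon'$. Products of dominating pairs dominate adaptive compositions (Zhu et al., 2022). □

### 2.2 Student noise

**Definition 2.** For $\nu>2$ or $\nu<-M-2$, *Student noise* with parameter $\nu$ has density proportional to
$$\big(1+\|x\|^2/\nu\big)_+^{-(\nu+M)/2},\qquad x\in\mathbb R^M .$$

For $\nu>0$ this is the multivariate $t$ distribution. For $\nu<0$ it is the compactly supported Pearson type II distribution. The value $\nu=\infty$ denotes the standard Gaussian. Each coordinate has variance $\nu/(\nu-2)$.

## 3 Converse and achievability bounds

The tangent condition is Assumption 1 of Anonymous (2027).

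**Assumption 1.** $b>-1$ and $\delta-v_0g'(v_0)<1$.

At $\epsilon=1$, for example, it holds for all $\delta<0.649$.

**Lemma 2 (Anonymous, 2027, Lemma 6).** *Under Assumption 1, $g(v)\ge\delta+g'(v_0)(v-v_0)$ for all $v\ge0$, with equality only at $v_0$.*

Indeed, $g''(v)$ has the sign of $\epsilon^2v^2+3v-\frac14$, so $g$ is first concave and then convex. The first condition puts $v_0$ in the convex part. The second puts the tangent below $g$ at zero.

### 3.1 Converse bounds

**Theorem 1 (Fixed number of releases).** *Let Assumption 1 hold and fix $k\ge1$. There are $K,M_0$, depending on $(\epsilon,\delta,k)$, such that for all $M\ge M_0$,*
$$\mathcal V_{k,M}\ge A_{k,M}-\frac{K(\log M)^K}{M}.$$

*Proof sketch.* The full proof is in Appendix C.

**Step 1 (Normalization).** Make each noise spherical and convert unequal variances into unequal shift lengths.

**Step 2 (Global test).** Inverse-variance weighting forces the radii of any competitive noise to concentrate.

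**Step 3 (Local test).** Near the typical radii, choose weights that cancel the pure quadratic and cubic terms of the Lagrangian.

**Step 4 (Independence).** The remaining mixed terms are not nonnegative pointwise, but their expectations factorize and are negligible. □

**Theorem 2 (Many releases).** *For every $\epsilon>0$ and $0<\delta<1$ there are $K,k_0$ such that for all $k\ge k_0$ and all $M\ge1$,*
$$\mathcal V_{k,M}\ge A_{k,M}-\frac{K(\log k)^K}{k^2}.$$

*Proof sketch.* The full proof is in Appendix D.

**Step 1 (A test fitted to the noise).** Sum a nearly linear statistic over the releases. It has three corrections: a cutoff for heavy tails, a cubic term that cancels the effect of kurtosis, and a solution of Stein's equation that detects other departures from the Gaussian.

**Step 2 (Edgeworth expansion).** Privacy at short shifts gives a Cramér-type condition. We obtain an expansion whose remainder is proportional to the distance of the noise from the Gaussian, plus a term of order $1/(kM)$.

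**Step 3 (Absorption).** The gains from the cutoff and the Stein correction exceed every error term that depends on the noise. The cost of the cubic term gives the constant. □

### 3.2 The Student mechanism

Define
$$\tau_k=2\sqrt{\frac{k+b}{k+a}},\qquad \nu_{k,M}=\frac{(M+2)\,\tau_k}{2-\tau_k}. \tag{2}$$
The number $\tau_1$ is the effective shape $\tau_*$ of the CGG mechanism.

**Definition 3.** The *Student mechanism* adds $\sigma x_j$ to query $j$. The $x_j$ are independent Student vectors with parameter $\nu_{k,M}$, and $\sigma$ is the smallest scale satisfying the hypothesis of Lemma 1. Its error per release is $\mathrm{MSE}^{\rm St}_{k,M}$.

**Algorithm 1 (Student mechanism)**

1. Solve $g(v_0)=\delta$ and compute $\nu=\nu_{k,M}$ from (2).
2. Find $\sigma$ by scalar root-finding.
3. For each release, draw $\zeta\sim\mathcal N(0,I_M)$ and an independent $S$.
   - If $a>b$, take $S\sim\chi^2_\nu$ and $x=\zeta\sqrt{\nu/S}$.
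   - If $a<b$, take $S\sim\chi^2_{|\nu|-M+2}$ and $x=\zeta\sqrt{|\nu|/(\|\zeta\|^2+S)}$.
   - If $a=b$, take $x=\zeta$.
4. Release the query value plus $\sigma x$.

### 3.3 Achievability bound

**Theorem 3 (Achievability).** *There are $K,N_0,k_0$, depending only on $(\epsilon,\delta)$, with the following property. Suppose $kM\ge N_0$, and suppose that Assumption 1 holds or $k\ge k_0$. Then the Student mechanism is well defined, is $(\epsilon,\delta)$-DP for $k$ adaptive queries, and satisfies*
$$\big|\mathrm{MSE}^{\rm St}_{k,M}-A_{k,M}\big|\le\frac K{k^2M}.$$

*Proof sketch.* Conditioning on the coordinates orthogonal to the shift leaves scalar Student experiments. We expand their Hellinger transforms uniformly in frequency, multiply, and invert. Appendix E has the details. □

**Corollary 1 (Sharp Gaussian excess).** *Under Assumption 1, $k\,|\mathcal V_{k,M}-A_{k,M}|\to0$ as $kM\to\infty$. If also $a\ne b$, then*
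$$\frac{kMv_0-\mathcal V_{k,M}}{kMv_0}\sim\frac2{M+2}\Big(\sqrt{1+\tfrac ak}-\sqrt{1+\tfrac bk}\Big)^2=\Theta\Big(\frac1{k^2M}\Big).$$
*Without Assumption 1, as $k\to\infty$ and uniformly in $M\ge1$,*
$$\mathcal V_{k,M}=kMv_0-\frac{M}{M+2}\cdot\frac{v_0(a-b)^2}{2k}+\tilde O(k^{-2}).$$

In particular, the best independent noise for $k$ real-valued queries has variance $kv_0-\frac{v_0(a-b)^2}{6k}+\tilde O(k^{-2})$.

**Corollary 2 (Cost of independence).** *Let Assumption 1 hold and $a\ne b$. For nonadaptive queries, dependent noise can save $C_1-o(1)$ per release as $kM\to\infty$. The best independent noise saves a $\Theta(1/k)$ fraction of this amount.*

### 3.4 Reusing a single-release shape

Put
$$R_k(\tau)=(k+b)\Big(\frac2\tau-1\Big)+(k+a)\Big(\frac\tau2-1\Big).$$
For $k+b>0$, its minimum is attained at $\tau_k$ and equals $-C_k/(2v_0)$.

**Theorem 4 (Fixed shapes).** *Fix $k$ and $\tau>0$. For each $M$, let $Z$ be spherical noise such that $\|Z\|^2/\mathbb E\|Z\|^2-1$ has variance $\frac4{\tau M}+O(M^{-2})$ and fourth moment $O(M^{-2})$. If $k$ independent copies of $Z$ are feasible for (1), then*
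$$\mathbb E\|Z\|^2\ge kMv_0+2v_0R_k(\tau)-O(M^{-1/2}).$$
*Under Assumption 1,*
$$R_k(\tau_1)=\frac{(2-\tau_1)^2}{2\tau_1}(k-k_*),\qquad k_*=1+\sqrt{(1+a)(1+b)} .$$

Generalized gamma noise of effective shape $\tau$ has these moments (Anonymous, 2027, Proposition 1). Hence, if $a\ne b$ and $k>k_*$, the CGG shape has larger error than Gaussian noise for all large $M$.

## 4 Numerical values

Table 1 evaluates the closed forms at the four privacy pairs of Anonymous (2027), using the values of $v_0$ reported there. The entries are asymptotic constants, not certified bounds at a given $(k,M)$.

| $\epsilon$ | $\delta$ | $v_0$ | $C_1$ | $C_{10}$ | $C_{100}$ | $C_{1000}$ | $k_*$ |
|---|---|---|---|---|---|---|---|
| 0.5 | $10^{-5}$ | 49.447 | 239.6 | 106.7 | 16.77 | 1.783 | 7.89 |
| 0.5 | $10^{-3}$ | 21.253 | 31.76 | 8.81 | 1.08 | 0.111 | 4.32 |
| 1 | $10^{-5}$ | 13.918 | 78.11 | 36.85 | 6.05 | 0.649 | 8.67 |
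| 1 | $10^{-3}$ | 6.629 | 13.96 | 4.42 | 0.57 | 0.059 | 4.99 |

Table 1: The optimal saving per release as $M\to\infty$, and the threshold beyond which the CGG shape loses to Gaussian noise.

## 5 Related work

**One release.** The closest work is Anonymous (2027), which sharpens Wei et al. (2026). We take Haar symmetrization and the tangent argument from these papers. The pointwise Lagrangian in Appendix C extends the dual certificate of the former. Wei et al. also show how to account for the composition of a given generalized gamma mechanism.

**Many releases.** Central limit theorems for privacy and the Cramér–Rao bound explain the leading term $kMv_0$ for regular noise (Dong et al., 2021; 2022). The cactus and Schrödinger mechanisms optimize Kullback–Leibler divergence and Fisher information, respectively, as proxies for composition (Alghamdi et al., 2022; 2023). Gilani et al. (2025) optimize Rényi divergence numerically. We know of no earlier determination of the second-order term of (1) for $k\ge2$.

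**Tools.** Edgeworth expansions (Zheng et al., 2020) and characteristic functions (Zhu et al., 2022) are established ways to evaluate the privacy of a given mechanism. Our cubic test is related to classical moment bounds on Fisher information (Jarrett, 1984). Student noise has been used for smooth sensitivity (Bun & Steinke, 2019) and as an elliptical perturbation (Reimherr & Awan, 2019).

## 6 Discussion and limitations

The privacy pair is fixed, the sensitivities are equal, and the noise is independent of the data. The thresholds $M_0,k_0,N_0$ are not explicit. The converse remainders are larger than the achievability remainder, and for $k=1$ the expansion of Anonymous (2027) is more precise than ours. When $a=b$, we only bound the saving by these remainders.

Theorem 2 uses shifts of every length up to one, so it does not cover lattice noise for integer-valued queries. Subsampling, as in DP-SGD, is also not covered.

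## 7 Conclusion

Under the tangent condition and for $a\ne b$, one formula gives the leading saving of optimal independent noise over Gaussian noise, whether the dimension grows, the number of releases grows, or both. Student noise attains it. In relative terms the saving decays quadratically in the number of releases.

## References

W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. *ISIT*, 2022.

W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. *ISIT*, 2023.

Anonymous. Converse and achievability bounds on error of approximate differential privacy. Submitted to *ICLR*, 2027.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

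M. Bun and T. Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019.

J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

R. E. Gaunt, A. M. Pickett, and G. Reinert. Chi-square approximation by Stein's method with application to Pearson's statistic. *Ann. Appl. Probab.*, 27, 2017.

A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar. Optimizing noise distributions for differential privacy. *ICML*, 2025.

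R. G. Jarrett. Bounds and expansions for Fisher information when the moments are known. *Biometrika*, 71, 1984.

H. M. Luk. *Stein's Method for the Gamma Distribution and Related Statistical Applications*. PhD thesis, University of Southern California, 1994.

M. Reimherr and J. Awan. Elliptical perturbations for differential privacy. *NeurIPS*, 2019.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

Q. Zheng, J. Dong, Q. Long, and W. J. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. *ICML*, 2020.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

# Appendix

## A Notation and roadmap

Appendix B contains the reductions shared by both converses. Appendices C, D and E prove Theorems 1, 2 and 3, and can be read independently of one another. Appendix F proves the remaining statements. Symbols introduced in Appendices C–E are local to them.

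We write $\phi$ for the standard normal density and $\mathrm{He}_n$ for the probabilists' Hermite polynomials. Put $\mu=v_0^{-1/2}$ and $\lambda=\epsilon/\mu$, so that $a=\lambda^2-1$ and $4b=a-\mu^2/4$. Differentiation gives $G'(u)=\phi(\sqrt u/2-\epsilon/\sqrt u)/(2\sqrt u)$. Hence
$$c_0:=\mu^2G'(\mu^2)=\tfrac\mu2\phi\big(\lambda-\tfrac\mu2\big),\qquad G(\mu^2(1+z))=\delta+c_0(z+bz^2)+O(z^3). \tag{3}$$
The points $z_\pm=\pm\lambda-\mu/2$ satisfy $\phi(z_+)=e^\epsilon\phi(z_-)$ and
$$z_++z_-=-\mu,\qquad \sum_\pm\mathrm{He}_2(z_\pm)=2a+\frac{\mu^2}2,\qquad\sum_\pm\mathrm{He}_3(z_\pm)=-4\mu(a-b). \tag{4}$$

For a spherical vector $x\in\mathbb R^M$, let $V=\|x\|^2/M$. Its first coordinate is $\sqrt V\omega$, where $\omega$ is independent of $V$ and is $\sqrt M$ times a coordinate of a uniform unit vector. The variable $\omega$ is symmetric, and its even moments are at most the Gaussian ones. It has $\mathbb E\omega^2=1$ and $\mathbb E\omega^4=\frac{3M}{M+2}$. For $M\ge2$ its density is proportional to $(1-\omega^2/M)^{(M-3)/2}$ on $|\omega|<\sqrt M$.

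## B Exact reductions

**Lemma 3 (Normalization).** *Suppose a feasible point of (1) has value $kMv_0(1-\gamma)$ with $\gamma\ge0$. Then there are*

- *a number $u\in[\mu^2,3\mu^2]$,*
- *weights $w_j\in\{0\}\cup[\frac1{9k},\frac3k]$ with sum one, and*
- *independent spherical vectors $x_j$ with $\mathbb E\|x_j\|^2=M$,*

*such that the privacy constraint holds for $(x_j)$ at all shifts of squared lengths at most $uw_j$. Moreover, suppose*
$$\frac u{\mu^2}-1\le\sum_j\Psi(w_j)+E,$$
*where $\Psi$ is $\ell$-Lipschitz on $[0,\min(1,3/k)]$. Then $\gamma\le k\Psi(1/k)+\ell^2+E$.*

*Proof.* Apply independent Haar orthogonal matrices to the noises $Z_j$. Given the matrices, the constraint still holds, since the set of shifts is invariant. Averaging preserves it, so we may take each $Z_j$ spherical.

Let $v_j=\mathbb E\|Z_j\|^2/(kMv_0)$, which is positive because $\delta<1$. Put $x_j=Z_j/\sqrt{kv_0v_j}$. The permitted squared shift of $x_j$ is $\mu^2/(kv_j)$.

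Let $u_j=\min(3,1/v_j)$ if $v_j\le3$, and $u_j=0$ otherwise. In every case $v_j\ge2-u_j+\frac14(u_j-1)^2$. With $\bar u$ the average of the $u_j$, this gives
$$\gamma\le\bar u-1-\frac{s^2}4,\qquad s^2=\frac1k\sum_j(u_j-1)^2 .$$
In particular $1\le\bar u\le3$. Take $u=\mu^2\bar u$ and $w_j=u_j/(k\bar u)$. Cauchy–Schwarz gives $\sum_j|w_j-1/k|\le s$. The last claim follows from $\ell s-s^2/4\le\ell^2$. □

We discard the indices of weight zero. At least $k/3$ indices remain. Put $h_j=\frac12\sqrt{uw_j}$, so that the inputs $(h_je_1)_j$ and $(-h_je_1)_j$ are neighbors.

For odd functions $\psi_j$, let $T=\sum_j\sqrt{w_j}\,\psi_j(x_j+h_je_1)$. Under the opposite input, the same statistic is distributed as $-T$. Privacy therefore implies
$$\Pr(T>l)-e^\epsilon\Pr(T<-l)\le\delta\qquad(l\in\mathbb R). \tag{5}$$

**Lemma 4 (Signal-to-noise bound).** *Suppose that, under two neighboring inputs, a statistic has means differing by $\Delta$ and variances at most $s^2$. Then $\Delta^2\le\frac{4(1+e^\epsilon)}{1-\delta}s^2$.*

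*Proof.* Threshold at the midpoint of the means. By Chebyshev's inequality, both error probabilities are at most $p=4s^2/\Delta^2$. Privacy gives $1-p\le e^\epsilon p+\delta$. □

## C The converse for a fixed number of releases

Constants here may depend on $k$, and $\tilde O$ hides powers of $\log M$. The weights lie in a compact set, over which all estimates are uniform.

Multiply the vectors of Lemma 3 by $\mu/\sqrt u$. Then $h_j=\mu\sqrt{w_j}/2$, and each $X_j:=V_j-1$ has mean $-\eta$, where $\eta=1-\mu^2/u\ge0$. For a test $\mathcal T$ with values in $[0,1]$, define
$$\Lambda_{\mathcal T}(X)=\sum_jw_jX_j+\frac{\mathbb E[\mathcal T(x+h)-e^\epsilon\mathcal T(x-h)\mid X]-\delta}{c_0},$$
where $x\pm h=(x_j\pm h_je_1)_j$. Privacy gives
$$\mathbb E\Lambda_{\mathcal T}\le-\eta. \tag{6}$$

Put $p(X)=\sum_j\min(X_j^4,|X_j|)$. We build our test from indicators of events
$$\sum_j\sqrt{w_j}\,y_{j,1}B_j(\|y_j\|^2/M)>\lambda. \tag{7}$$
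Suppose the $B_j$ are locally Lipschitz. Given $X$, the statistic at $y=x+h$ then converges as $M\to\infty$, uniformly for bounded $X$, to
$$T_0\sim\mathcal N(\mu m/2,S^2),\qquad m=\sum_jw_jB_j(V_j),\qquad S^2=\sum_jw_jV_jB_j(V_j)^2 .$$

### C.1 The global test

**Lemma 5.** *Under Assumption 1 there is $c>0$ with the following property. For each $\iota>0$ and all $M\ge M(\iota)$, some test satisfies $\Lambda(X)\ge c\,p(X)-\iota$ for every $X$.*

*Proof.* Every test has $\Lambda\ge\sum w_jX_j-(e^\epsilon+1)/c_0$. This settles the region where $\max_jV_j$ exceeds a large constant.

On the remaining bounded region, use (7) with $B_j(V)=1/\max(V,\kappa)$. Let $H=(\sum w_j/V_j)^{-1}$, with $H=0$ if some $V_j=0$.

- If all $V_j\ge\kappa$, then $m=S^2=1/H$. The conditional expectation in $\Lambda$ tends uniformly to $g(v_0H)$.
- Otherwise $S^2\le m$ and $m\ge1/(9k\kappa)$. By Chebyshev's inequality, that expectation is at least $1-O(\kappa)-o(1)$.

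For small $\kappa$ and large $M$, therefore, $\Lambda\ge\Lambda_\infty-\iota$, where
$$\Lambda_\infty=\Big(\sum_jw_jV_j-H\Big)+\frac{g(v_0H)-\delta+c_0(H-1)}{c_0}.$$
Both terms are continuous and nonnegative, by the arithmetic–harmonic mean inequality and Lemma 2. They vanish together only at $X=0$. With $\bar X=\sum w_jX_j$, the quadratic part there is $\sum w_j(X_j-\bar X)^2+(1+b)\bar X^2$, which is positive definite. Hence $\Lambda_\infty\ge c\,p$ on the bounded region. □

### C.2 The local test

**Lemma 6.** *In (7), let $B_j=1+\beta_j$, where $\beta_j=\theta_jX_j+\theta_j'X_j^2+\theta_j''X_j^3$ has bounded coefficients. On a fixed neighborhood of zero,*
$$\Lambda(X)=F(X,\beta)+\frac{F_1(X)}M+\tilde O(M^{-2}),$$
*with $F,F_1$ smooth. Writing bars for $w$-averages,*
$$F(X,\beta)=\sum_jw_j\big[X_j^2-(X_j+\beta_j)^2\big]+b\bar X^2-a(\bar X+\bar\beta)^2+O(|X|^3+|\beta|^3), \tag{8}$$
$$F_1(0)=\sum_jw_j\big[4\theta_j(1+aw_j)+2(a-b)w_j\big]. \tag{9}$$

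*Proof.* Restricting to $|\omega_j|\le\log M$ costs $O(M^{-10})$. On this range, $\omega_j$ has density $\phi\cdot\big(1-\mathrm{He}_4/(4M)+\tilde O(M^{-2})\big)$. The statistic equals $T_0+T_1/M+\tilde O(M^{-2})$, where $T_0$ is affine in $\omega$ and
$$T_1=\sum_j\sqrt{w_j}\,B_j'(V_j)\big(\sqrt{V_j}\omega_j+h_j\big)\big(2h_j\sqrt{V_j}\omega_j+h_j^2\big).$$

For Gaussian $\omega$, condition on the component orthogonal to the linear part of $T_0$. The term $T_1/M$ moves each threshold for $T_0$ by $-T_1/M+\tilde O(M^{-2})$, with $T_1$ evaluated at that threshold. This proves the expansion. Its coefficients are Gaussian integrals, which are smooth where $S>0$.

For (8), the standardized threshold in use is $\lambda/S$, whereas the optimal one is $\lambda S/m$. At $X=\beta=0$, the second derivative of the left side of (5) in the threshold is $-2c_0$. Up to cubic terms, the limiting value of that left side is thus
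$$G(\mu^2m^2/S^2)-c_0\lambda^2(\bar X+\bar\beta)^2 .$$
To the same order,
$$m^2/S^2=1-\bar X+(\bar X+\bar\beta)^2-\sum_jw_j(2X_j\beta_j+\beta_j^2).$$
Now (3) gives (8).

For (9), set $X=0$ and $Z=\sum\sqrt{w_j}\omega_j$ with $\omega$ Gaussian. The two thresholds are $Z=z_\pm$. We have $\mathbb E[\mathrm{He}_4(\omega_j)\mid Z]=w_j^2\mathrm{He}_4(Z)$ and
$$\mathbb E[T_1\mid Z]=\frac\mu2\sum_jw_j\theta_j\Big[2+w_j\Big(2\mathrm{He}_2(Z)+\frac{3\mu}2Z+\frac{\mu^2}4\Big)\Big].$$
Consequently
$$c_0F_1(0)=\phi(z_+)\sum_\pm\Big(\mathbb E[T_1\mid Z=z_\pm]-\frac14\mathrm{He}_3(z_\pm)\sum_jw_j^2\Big).$$
Substituting (4) gives (9). □

### C.3 Proof of Theorem 1

**Choice of coefficients.** Take $1+\theta_j=\sqrt{(1+bw_j)/(1+aw_j)}$. The coefficient of each $X_j^2$ in (8) vanishes. Also $F_1(0)/M=-\sum_j\Psi(w_j)$, where
$$\Psi(w)=\frac{2w}M\big(\sqrt{1+aw}-\sqrt{1+bw}\big)^2 .$$

The coefficient of $X_j^3$ in $F$ is affine in $\theta_j'$, with slope $-2w_j(1+aw_j)(1+\theta_j)\ne0$. Choose $\theta_j'$ to cancel it. The coefficient of $X_j^4$ has the same slope in $\theta_j''$. The coefficients of $X_i^2X_j^2$ for $i\ne j$ do not involve $\theta''$. We may therefore choose $\theta''$ so that these two kinds of quartic terms sum to at least $2\sum X_j^4$.

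Every other monomial of degree at most four contains at least two variables, one of them to the first power. Call their sum $\Pi(X)$. Let $\ell(X)$ be the linear part of $F_1$. The remainder $O(|X|^2/M)$ is at most $\frac12\sum X_j^4+O(M^{-2})$. For a small fixed $\rho$, we obtain on $\|X\|_\infty\le2\rho$
$$\Lambda_{\rm loc}\ge-\sum_j\Psi(w_j)+\Pi+\frac\ell M+p-\tilde O(M^{-2}).$$

**Gluing.** Let $0\le\chi_0\le1$ be Lipschitz, equal to one on $[-\rho,\rho]$ and zero outside $[-2\rho,2\rho]$. Put $\chi(y)=\prod_j\chi_0(\|y_j\|^2/M-1)$. Use the test $\chi\mathcal T_{\rm loc}+(1-\chi)\mathcal T_{\rm glob}$, taking $\iota<c\rho^4/2$ in Lemma 5.

The difference $\chi(x\pm h)-\chi(x)$ is $O(M^{-1/2})$. For large $M$ it vanishes when $\|X\|_\infty<\rho/2$, so it is $O(M^{-1/2})\,p(X)$. For some $c'>0$ and all $X$, therefore,
$$\Lambda\ge-\sum_j\Psi(w_j)+\chi(x)\Big(\Pi+\frac\ell M\Big)+c'p-\tilde O(M^{-2}).$$

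**Independence.** Let $\bar p=\mathbb Ep(X)$. Lemma 5 and (6), with $\iota$ arbitrarily small, show that $\eta+\bar p\to0$ uniformly as $M\to\infty$. Moreover,
$$\mathbb E[\chi_0(X_j)X_j]=-\eta+O(\bar p),\qquad\mathbb E[\chi_0(X_j)X_j^2]=O(\sqrt{\bar p}).$$
Each monomial of $\chi\Pi$ or $\chi\ell$ has an expectation that factorizes. Thus (6) yields
$$\eta+c'\bar p\le\sum_j\Psi(w_j)+O\big((\eta+\bar p)(\eta+\sqrt{\bar p}+M^{-1})\big)+\tilde O(M^{-2}).$$

This first gives $\eta+\bar p=O(1/M)$. The middle error is then $O(\sqrt{\bar p}/M+M^{-2})$, which is at most $c'\bar p+O(M^{-2})$. Hence
$$\frac u{\mu^2}-1=\eta+O(\eta^2)\le\sum_j\Psi(w_j)+\tilde O(M^{-2}).$$
Lemma 3 gives $kMv_0\gamma\le C_k+\tilde O(1/M)$. Feasible points with $\gamma<0$ satisfy the theorem trivially. □

## D The converse for many releases

Here $k$ is large and $\tilde O$ hides powers of $\log k$. All estimates are uniform in $M\ge1$, in the noise distributions, and in a parameter $\vartheta\in[k^{-2},k^{-1}]$ that is chosen at the end.

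### D.1 The statistic for one release

Let $x$ be spherical with $\mathbb EV=1$. Put $L=\lceil\log k\rceil$, $K=L^3$, and
$$\chi(V)=\Big[1+\big((V-2)_+/K\big)^L\Big]^{-1}.$$
Let $V^\circ=\min(V,K+2)$, $X^\circ=V^\circ-1$ and $x_1^\circ=\sqrt{V^\circ}\omega$. Let $\zeta\sim\mathcal N(0,I_M)$ and $\tilde V=\|\zeta\|^2/M$. Define
$$t=\mathbb E[V(1-\chi(V))],\qquad \mathcal S=\mathbb E(X^\circ)^2-\frac2M,$$
$$d=\sup\big\{\mathbb Ef(V^\circ)-\mathbb Ef(\tilde V):\ \|f^{(i)}\|_\infty\le1\text{ for }1\le i\le6\big\}.$$
These measure the tails, the kurtosis, and the distance from the Gaussian. We have $0\le t\le1$ and $0\le d\le2$.

Errors are expressed through
$$q=d+\frac1M,\qquad r=d+\frac1{kM}+t,\qquad\eta=\frac dk+\frac\vartheta M+t .$$
They satisfy $\eta\le r\le k\eta$, $q\le kr$, and $q/k^2\le\vartheta q\le\eta$. Since $\chi\le\frac12$ beyond $K+2$, both $\Pr(V>K+2)$ and $|\mathbb EX^\circ|$ are at most $2t$. Also $|\mathbb EX^\circ|\le d$.

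**Comparison with the Gaussian.** If $H$ and its derivatives through order 12 obey a fixed polynomial bound, then
$$\mathbb EH(x_1^\circ,V^\circ)=\mathbb EH(\zeta_1,\tilde V)+\tilde O(d+k^{-10}/M). \tag{10}$$
To see this, replace $H$ by its even part in the first variable. For even $f$,
$$\partial_Vf(\sqrt V\omega)=\tfrac12\omega^2\int_0^1f''(s\sqrt V\omega)\,ds.$$
Iterating shows that $V\mapsto\mathbb EH(\sqrt V\omega,V)$ has six polynomially bounded derivatives. Cut this function off smoothly beyond $K+2$ and use the definition of $d$. The Gaussian tail costs $O(e^{-KM/8})$.

In particular, $\mathcal S=\tilde O(r)$, $\mathbb E(X^\circ)^2=\tilde O(q)$, and $\Pr(|V-1|>\frac12)=\tilde O(q)$.

**The Stein correction.** We use the following bound of Luk (1994); see also Gaunt et al. (2017). For $f$ in the class defining $d$, the equation
$$\tfrac2MVF''+(1-V)F'=f-\mathbb Ef(\tilde V)$$
has a solution with $\|F^{(i)}\|_\infty\le\|f^{(i)}\|_\infty/i$ for $1\le i\le6$.

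Choose $f$ attaining at least $d/2$, and put $B_1=F'-F'(1)$. Then $B_1(1)=0$, its first five derivatives are bounded by one, and
$$\mathbb E\big[\tfrac2MV^\circ B_1'(V^\circ)-X^\circ B_1(V^\circ)\big]\ge d/2-2t. \tag{11}$$

For a number $\theta=O(1/k)$, define
$$\alpha(V)=\theta\big(V-1-\tfrac2M\big)+\vartheta B_1(V),\qquad B=\chi\cdot(1+\alpha),\qquad\psi(y)=y_1B(\|y\|^2/M).$$
Put $Y_h=\psi(x+he_1)$ for $h=O(k^{-1/2})$.

### D.2 Cumulants

**Lemma 7.** *Suppose $|f^{(i)}(z)|\le(1+|z|)^6$ for $0\le i\le16$. Then*
$$\mathbb Ef(Y_h-h)=\mathbb Ef(x_1^\circ)+\frac\theta M\mathbb E\big[f'(\zeta_1)\mathrm{He}_3(\zeta_1+h)\big]+\tilde O(\eta).$$
*The same estimate holds after up to three derivatives in $h$.*

*Proof.* Each estimate below includes these derivatives. Write $V_h=V+(2hx_1+h^2)/M$, so that $|\sqrt{V_h}-\sqrt V|\le|h|$. Define $V_h^\circ$ in the same way from $(x_1^\circ,V^\circ)$, and let $R_h=(x_1^\circ+h)\alpha(V_h^\circ)$.

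*Removing the cutoff.* The cutoff and its derivatives decay like $(K/V)^L$. The conditional moments of $Y_h$ and of its $h$-derivatives are therefore $\tilde O(1)$, uniformly in $V$. So the event $V>K+2$ contributes $\tilde O(t)$.

On its complement, for $0\le i\le3$,
$$|(1-\chi)^{(i)}(V_h)|=\tilde O\big(1-\chi(V)+k^{-20}\mathbf 1\{V>3/2\}\big).$$
For $V\ge4$, each derivative costs a factor $O(L)$, and $L|V_h-V|=o(1)$. For $V<4$, the left side is $\tilde O((3/K)^L)$, and it vanishes unless $V>3/2$. We may thus replace $Y_h-h$ by $x_1^\circ+R_h$ at a cost of $\tilde O(t+k^{-20}q)$.

*Linearizing.* Each $h$-derivative that falls on $\alpha$ produces a factor $1/M$. Hence $R_h$ and its derivatives are bounded by
$$\tilde O(1/k)\,(|X^\circ|+1/M)(1+|\omega|)^4.$$
Replacing $f(x_1^\circ+R_h)$ by $f(x_1^\circ)+f'(x_1^\circ)R_h$ therefore costs $\tilde O(q/k^2)$.

*The $\vartheta$ term.* Replacing $V_h^\circ$ by $V^\circ$ in $B_1$ costs $\tilde O(\vartheta/M)$. The conditional mean of $f'(x_1^\circ)(x_1^\circ+h)B_1(V^\circ)$ given $V^\circ$ vanishes at $V^\circ=1$, and its first two derivatives are $\tilde O(1)$. Its expectation is $\tilde O(|\mathbb EX^\circ|+\mathbb E(X^\circ)^2)$. The whole term is thus $\tilde O(\vartheta q)$.

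*The $\theta$ term.* By (10), passing to Gaussian noise costs $\tilde O(\eta)$. For Gaussian noise,
$$\mathbb E\Big[\frac{\|\zeta+he_1\|^2}M-1-\frac2M\,\Big|\,\zeta_1\Big]=\frac{(\zeta_1+h)^2-3}M .$$
This gives the stated main term. □

**Lemma 8.** *Put $p_1=\mathbb E[B+\frac2MVB']-1$ and $p_2=\mathbb E[VB^2]-1$. Both are $\tilde O(\eta)$, and the cumulants of $Y_h$ are*
$$\begin{aligned}
\kappa_1&=h\big(1+p_1+\theta h^2/M+\tilde O(\eta/k)\big),&\kappa_2&=1+p_2+6\theta h^2/M+\tilde O(\eta/k),\\
\kappa_3&=18\theta h/M+\tilde O(|h|\eta),&\kappa_4&=\tfrac{3M}{M+2}\mathcal S+24\theta/M+\tilde O(\eta),
\end{aligned}$$
*and $\kappa_5=\tilde O(|h|\eta)$. Furthermore,*
$$2p_1-p_2\ge\frac t2+\vartheta d-2\theta\mathcal S-\frac{2(M+2)}{M^2}\theta^2-\tilde O(\eta/k). \tag{12}$$

*Proof.* Let $m_n(h)=\mathbb E\,\mathrm{He}_n(Y_h-h)$. Symmetry gives $m_n(-h)=(-1)^nm_n(h)$. Also $m_1'(0)=p_1$ and $m_2(0)=p_2$.

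For $f=\mathrm{He}_n$ with $n=1,\dots,5$, the Gaussian expectation in Lemma 7 equals $h^3$, $6h^2$, $18h$, $24$ and $0$. Moreover,
$$\mathbb E\,\mathrm{He}_2(x_1^\circ)=O(t),\qquad\mathbb E\,\mathrm{He}_4(x_1^\circ)=\tfrac{3M}{M+2}\mathcal S+O(t).$$
Taylor's formula at $h=0$, with parity, now gives the five stated formulas for $h+m_1$, $1+m_2$, $m_3$, $m_4$ and $m_5$. In particular, $m_1=\tilde O(|h|\eta)$ and $m_2=\tilde O(\eta)$.

The formal cumulant generating series is $hs+s^2/2+\log\sum_nm_ns^n/n!$. Through order five, its nonlinear terms are multiples of $m_1$, $m_2^2$ or $m_2m_3$; at order two the only one is $m_1^2$. They lie within the stated errors.

For (12), $\mathbb EV=1$ gives $2p_1-p_2=\mathbb EW_B$, where
$$W_B=2(B-1)+\tfrac4MVB'-V(B^2-1).$$
We have $|\chi'|\le L(1-\chi)/(V-2)$ for $V>2$. This gives $W_\chi\ge V(1-\chi)/2$ for $V\ge20L$. For $V<20L$, both $1-\chi$ and $\chi'$ are $O(k^{-20})\mathbf 1\{V>2\}$. Hence $\mathbb EW_\chi\ge t/2-\tilde O(k^{-10}q)$.

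Every term of $W_B-W_\chi$ contains $\alpha$ or $\alpha'$. Removing the cutoff as in Lemma 7 therefore costs $\tilde O(\eta/k)$, and leaves
$$2\,\mathbb E\big[\tfrac2MV^\circ\alpha'(V^\circ)-X^\circ\alpha(V^\circ)\big]-\mathbb E[V^\circ\alpha(V^\circ)^2].$$
By (11), the first term is at least $-2\theta\mathcal S+\vartheta d-O(t/k)$. In the second, the terms containing $\vartheta$ are $\tilde O(\vartheta q/k)$. The $\theta^2$ term is evaluated by (10) and
$$\mathbb E\big[\tilde V(\tilde V-1-\tfrac2M)^2\big]=\frac{2(M+2)}{M^2}.\qquad\square$$

We also need the following uniform estimate as $k\to\infty$:
$$\mathbb E\,|\partial_1\psi(x+he_1)-1|^2=o(1). \tag{13}$$
Indeed, $|\partial_1\psi-1|\le|B-1|+2V_h|B'|$ at $V_h$. This is $o(1)$ for $V_h\le K/2$ and $O(L)$ everywhere. Markov's inequality gives $\Pr(V_h>K/2)=O(L^{-3})$.

### D.3 An Edgeworth expansion from privacy

Apply this construction to each $x_j$ of Lemma 3, with $\theta_j=O(1/k)$. Let $Y_j=\psi_j(x_j+h_je_1)$ and $T=\sum\sqrt{w_j}Y_j$. Bars denote $w$-averages. From now on, $\kappa_n$ denotes a cumulant of $T$.

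By Lemma 8,
$$\kappa_1-\tfrac{\sqrt u}2,\ \kappa_2-1=\tilde O(\bar\eta),\qquad\kappa_3,\kappa_4=\tilde O(\bar r/k),\qquad\kappa_5=\tilde O(\bar r/k^2).$$
By (13), $\kappa_1=\sqrt u/2+o(1)$. Since $\chi\le1$, each $p_2$ is at most $\tilde O(1/k)$, so $\kappa_2\le1+o(1)$. Lemma 4 bounds $\kappa_2$ away from zero.

**Lemma 9.** *Uniformly in $z$,*
$$\Pr\Big(\frac{T-\kappa_1}{\sqrt{\kappa_2}}\le z\Big)=\Phi(z)-\phi(z)\Big[\frac{\kappa_3\mathrm{He}_2(z)}{6\kappa_2^{3/2}}+\frac{\kappa_4\mathrm{He}_3(z)}{24\kappa_2^2}\Big]+\tilde O(\bar r/k^2).$$

*Proof.* Put
$$\hat E(\xi)=e^{i\kappa_1\xi-\kappa_2\xi^2/2}\big(1+\kappa_3(i\xi)^3/6+\kappa_4\xi^4/24\big),\qquad\Xi=k^2/\bar r .$$
By Esseen's smoothing inequality (Feller, 1971, §XVI.3), the error is at most
$$\frac1\pi\int_{-\Xi}^{\Xi}\frac{|\mathbb Ee^{i\xi T}-\hat E(\xi)|}{|\xi|}\,d\xi+O(1/\Xi).$$
Let $\varphi_j(s)=\mathbb Ee^{is(Y_j-h_j)}$. Lemma 7 and (10), applied to $z^ne^{isz}$, give
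$$\big|\partial_s^n\big(\varphi_j(s)-e^{-s^2/2}\big)\big|\le\tilde O(r_j)(1+|s|)^{16},\qquad0\le n\le6. \tag{14}$$

*Low frequencies.* Let $|\xi|\le L$. For $|s|\le\sqrt{w_j}L$ we have $\varphi_j(s)=1+o(1)$, so (14) gives $(\log\varphi_j)^{(6)}(s)=\tilde O(r_j)$. Expand each logarithm through order five, sum, and exponentiate. Since $\bar r\le4$, the result is
$$|\mathbb Ee^{i\xi T}-\hat E(\xi)|=\tilde O(|\xi|\bar r/k^2).$$

*A Cramér-type bound.* Fix $\xi\ge L$ and put $\rho_j=|\varphi_j(\sqrt{w_j}\xi)|$. We claim that, for a small constant $c_1>0$, at least $k/6$ indices satisfy
$$\rho_j\le1-c_1L^2/k. \tag{15}$$

Let $\Theta_j=\sqrt{w_j}\xi Y_j-\arg\mathbb Ee^{i\sqrt{w_j}\xi Y_j}$. Then $\mathbb E\sin\Theta_j=0$ and $\mathbb E\sin^2\Theta_j\le2(1-\rho_j)$.

Put $\varpi=\mu L/(18k)$. Decrease input $j$ by $\varpi/(\sqrt{w_j}\xi)$, which is at most $h_j$. The new input is a neighbor of the old one. By (13), $\Theta_j$ changes by $-\varpi+o(\varpi)$ in mean square. So $\sin\Theta_j$ now has mean $-\rho_j\sin\varpi+o(\varpi)$ and second moment at most $4(1-\rho_j)+4\varpi^2$.

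Sum $\sin\Theta_j$ over the set $J$ of indices violating (15). Lemma 4 gives
$$|J|^2\varpi^2\le O(|J|)\,(c_1L^2/k+\varpi^2).$$
Thus $|J|=O(c_1k+1)$, which is at most $k/6$ for small $c_1$ and large $k$. There are at least $k/3$ indices, so the claim follows. After decreasing $c_1$, the Gaussian factors $e^{-w_j\xi^2/2}$ also satisfy (15).

*Decay.* Let $M\ge5$ and condition on a value $V_j\in[\frac12,\frac32]$. Then $Y_j$ is a function of $\omega_j$ with derivative in $[\frac12,2]$ and bounded second derivative. The density of $\omega_j$ is bounded and unimodal. One integration by parts gives
$$|\varphi_j(s)|\le O(1/|s|)+\tilde O(q_j).$$
For $M\le4$ this is trivial, since $q_j\ge\frac14$.

Choose 20 indices with $r_j\le2\bar r$; such indices carry at least half the weight. For $L\le|\xi|\le\Xi$, each has $q_j\le2k^3/|\xi|$. Its factor $|\varphi_j(\sqrt{w_j}\xi)|$ and its Gaussian factor are therefore both at most $k^4/|\xi|$.

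*High frequencies.* Replace the factors by Gaussian ones, one at a time. In each resulting term, use (14) on the replaced factor, the decay bound on 19 of the chosen factors, and (15) on at least $k/6-21$ others. For $L\le|\xi|\le\Xi$,
$$\Big|\prod_j\varphi_j(\sqrt{w_j}\xi)-e^{-\xi^2/2}\Big|\le\tilde O(k\bar r)(1+|\xi|)^{16}\Big(\frac{k^4}{|\xi|}\Big)^{19}e^{-cL^2}\le\frac{\bar r}{k^{10}\xi^2}.$$
Also, $\hat E(\xi)$ differs from $e^{i\xi\sqrt u/2-\xi^2/2}$ by at most $\tilde O(\bar r)\xi^4e^{-c\xi^2}$. Both contributions to Esseen's integral are negligible. □

### D.4 Proof of Theorem 2

Choose
$$\theta_j=-\frac{(a-b)\,w_jM}{2(M+2)}.$$
Let $\hat u=4\kappa_1^2/\kappa_2$, which is bounded above and away from zero. Apply the inequality $m^2/\kappa_2\ge2m-\kappa_2$ with $m=2\kappa_1/\sqrt u$. Lemma 8 and $4h_j^2=uw_j$ give
$$\frac{\hat u}u\ge1+\frac{\bar t}2+\vartheta\bar d+E_0-\tilde O(\bar\eta/k), \tag{16}$$
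where
$$E_0=\sum_jw_j\Big[-2\theta_j\mathcal S_j-\frac{uw_j\theta_j}M-\frac{2(M+2)}{M^2}\theta_j^2\Big]=\tilde O(\bar r/k).$$

Use (5) at $l=\epsilon\sqrt{\kappa_2/\hat u}$. Lemma 9 first gives $G(\hat u)\le\delta+\tilde O(1/k)$. Combine this with (16) and $u\ge\mu^2$. It follows that $\hat u-\mu^2$, $u-\mu^2$ and $\bar t$ are all $\tilde O(1/k)$. Hence $\bar\eta$ and $\kappa_2-1$ are $\tilde O(1/k)$ as well.

We may now evaluate the coefficients of $\kappa_3$ and $\kappa_4$ in Lemma 9 at $\hat u=\mu^2$ and $\kappa_2=1$. This costs $\tilde O(\bar r/k^2)$. By (4),
$$\delta\ge G(\hat u)+c_0E_1-\tilde O(\bar r/k^2),\qquad E_1=\frac{2a+\mu^2/2}{3\mu}\kappa_3-\frac{a-b}3\kappa_4 .$$
Since $E_1=\tilde O(\bar r/k)$ and $\bar r\le k\bar\eta$, inverting $G$ gives
$$\hat u/\mu^2\le1-E_1+\tilde O(\bar\eta/k). \tag{17}$$

Insert the cumulants of Lemma 8 into $E_0+E_1$, and replace $u$ by $\mu^2$. The total error is $\tilde O(\bar\eta/k)$. The coefficient of $w_j\mathcal S_j$ is
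$$-2\theta_j-\frac{(a-b)w_jM}{M+2}=0.$$
The coefficient of $w_j^2\theta_j/M$ is
$$-\mu^2+3(2a+\mu^2/2)-8(a-b)=0.$$
Only the $\theta_j^2$ terms remain, so
$$E_0+E_1=-\sum_j\Psi(w_j)+\tilde O(\bar\eta/k),\qquad\Psi(w)=\frac{(a-b)^2w^3}{2(M+2)}.$$

Combining (16) and (17),
$$\Big(\frac u{\mu^2}-1\Big)\big(1+\tilde O(1/k)\big)\le\sum_j\Psi(w_j)-\frac{\bar t}2-\vartheta\bar d+\tilde O\Big(\frac{\bar d}{k^2}+\frac{\bar t}k+\frac\vartheta{kM}\Big).$$
The implied factors do not depend on $\vartheta$. Take $\vartheta=(\log k)^{C}/k^2$ with $C$ large. The terms in $\bar d$ and $\bar t$ then have a nonpositive sum, so
$$\frac u{\mu^2}-1\le\sum_j\Psi(w_j)+\tilde O\Big(\frac1{k^3M}\Big).$$

The function $\Psi$ is $O(1/(k^2M))$-Lipschitz on $[0,3/k]$. Lemma 3 gives
$$kMv_0\gamma\le\frac M{M+2}\cdot\frac{v_0(a-b)^2}{2k}+\tilde O(k^{-2}).$$
Since $C_k=v_0(a-b)^2/(2k)+O(k^{-2})$, the theorem follows. □

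## E Uniform expansion of the Student mechanism

If $a=b$, the mechanism is Gaussian and Theorem 3 is immediate. Otherwise put $N=kM$, $\nu=\nu_{k,M}$ and $n=\nu+M$.

Under the hypotheses, $\tau_k$ is bounded above and away from zero, and $|2-\tau_k|=O(1/k)$. Also $n+2=2\nu/\tau_k$. For large $N$, the numbers $\nu$ and $n$ therefore have the same sign, and $|\nu|,|n|\ge cN$. In particular, Definition 2 applies. The density is radially nonincreasing, so Lemma 1 gives privacy. It remains to compute the calibrated scale.

### E.1 The Hellinger transform

For densities $p,q$, let $H(\xi)=\int\sqrt{pq}\,e^{i\xi\log(p/q)}$. This transform is multiplicative under products. We have $\min(p,e^\epsilon q)=e^{\epsilon/2}\sqrt{pq}\,e^{-|\log(p/q)-\epsilon|/2}$. The Fourier representation of $e^{-|z|/2}$ then gives
$$1-D_\epsilon(p\|q)=\frac{e^{\epsilon/2}}{2\pi}\int_{\mathbb R}\frac{e^{-i\epsilon\xi}H(\xi)}{\xi^2+1/4}\,d\xi. \tag{18}$$
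For Gaussians at squared distance $u$, $H(\xi)=e^{-u(\xi^2+1/4)/2}$.

Let $f_n$ be the density on $\mathbb R$ proportional to $(1+z^2/n)_+^{-n/2}$. For either sign of $n$, a beta integral shows that its Fisher information is $I=(n-1)/(n+2)$.

**Lemma 10.** *Let $c/N\le\varsigma^2\le C$, and let $H$ be the transform of two translates of $f_n$ at distance $\varsigma$. Put $y=\varsigma^2(\xi^2+\frac14)/2$. Uniformly in $\xi\in\mathbb R$,*
$$H(\xi)=H^*(\xi)+O\Big(\frac{\min(1,y^2)}{N^2}\Big),\qquad H^*=e^{-Iy}\Big(1+\frac{y\varsigma^2/2-3y^2}n\Big).$$

*Proof.* Write $f_n=c_ne^{-Q}$ with $Q(z)=\frac n2\log(1+z^2/n)$. Put $s=\varsigma\xi$ and $\ell(z)=\int_{-1/2}^{1/2}Q'(z+r\varsigma)\,dr$. Then
$$H=c_n\int\exp\Big(-\frac{Q(z+\varsigma/2)+Q(z-\varsigma/2)}2+is\ell(z)\Big)dz .$$
For large $N$, $f_n$ has bounded moments of every fixed order. Restricting the integral to $|z|\le N^{1/10}$ thus changes it by $O(N^{-10})$. We work with the restricted integral.

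On this range, $Q=z^2/2-z^4/(4n)+O((1+z^6)/N^2)$, and the same holds after differentiation. In particular, $\ell'=1+o(1)$. Take $\ell$ as the integration variable. The factor multiplying $e^{is\ell}$ then has a two-term expansion in $1/n$, with remainder $O(N^{-2}e^{-\ell^2/4})$. Hence
$$H=H_0+H_1/n+O(N^{-2})$$
uniformly in $s$. For bounded $(s,\varsigma)$, expanding the original integrand gives the same bound on the derivatives of the remainder through order four.

Here $H_0=e^{-y}$. To find $H_1$, note that $f_n=\phi\cdot\big(1+(\mathrm{He}_4+6\mathrm{He}_2)/(4n)\big)$ to first order. Let $\alpha=\frac12+i\xi$ and $\beta=1-\alpha$. The identity $\mathbb E\,\mathrm{He}_m(\zeta_1+z)=z^m$, for standard normal $\zeta_1$, gives
$$H_1=\frac{e^{-y}}4\Big[\alpha(\beta^4\varsigma^4+6\beta^2\varsigma^2)+\beta(\alpha^4\varsigma^4+6\alpha^2\varsigma^2)\Big]=e^{-y}\Big(3y+\frac{y\varsigma^2}2-3y^2\Big).$$
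Since $I=1-3/n+O(N^{-2})$, the function $H^*$ has the same two-term expansion. This proves the lemma for $y\ge1$.

For $y\le1$, both $H$ and $H^*$ are even in $s$ and in $\varsigma$. Since $\int f_nQ''=\int f_nQ'^2=I$, both have the Taylor polynomial $1-Iy$ through degree three, up to $O(N^{-10})$. Their fourth derivatives differ by $O(N^{-2})$. The difference is therefore $O(y^2/N^2+N^{-10})$. The last term is absorbed because $y\ge c/(8N)$. □

Now consider $k$ such experiments with all $\varsigma_j^2\asymp1/k$. Put $U=I\sum\varsigma_j^2$. The numbers $y_j$ are comparable, and $|H_j|,|H_j^*|\le e^{-\min(y_j,1)/2}$ for large $N$. Telescoping gives
$$\Big|\prod_jH_j-\prod_jH_j^*\Big|\le\frac{Ck\min(1,y_1^2)}{N^2}\,e^{-c(k-1)\min(y_1,1)}=O\Big(\frac1{kN^2}\Big).$$

Write $H_j^*=e^{-Iy_j}(1+d_j)$ and $Y=\sum y_j$. Then $\sum|d_j|=O(Y^2/(kN))$ and $\prod(1+|d_j|)\le e^{CY/\sqrt N}$. The terms of $\prod H_j^*$ that are nonlinear in the $d_j$ are therefore $O(1/(kN)^2)$, uniformly in $\xi$.

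Insert the remaining terms into (18), and compare with the first two derivatives of (18) in the Gaussian case. The divergence of the product experiment is
$$G(U)-\frac{\sum_j\varsigma_j^4}n\Big(\frac{G'(U)}2+3G''(U)\Big)+O\Big(\frac1{kN^2}\Big). \tag{19}$$

### E.2 Proof of Theorem 3

Put $u=k/\sigma^2$ and $u'=un/(n+2)$, and let $u$ range over a fixed compact neighborhood of $\mu^2$ in $(0,\infty)$.

**Conditioning.** The part $x^\perp$ of a Student vector orthogonal to $e_1$ has the same distribution under both inputs. So the divergence is the average of the conditional divergences given all the $x_j^\perp$.

Put $\Lambda=\nu/(\nu+\|x^\perp\|^2)$. Given $x^\perp$, the variable $x_1\sqrt{n\Lambda/\nu}$ has density $f_n$. If $M=1$, then $\Lambda=1$. Otherwise:

- $\Lambda\sim\mathrm{Beta}(\frac\nu2,\frac{M-1}2)$ when $\nu>0$;
- $1/\Lambda\sim\mathrm{Beta}(\frac{3-n}2,\frac{M-1}2)$ when $\nu<0$.

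In all cases, for fixed $m$ and large $N$,
$$\mathbb E\Lambda^m=\prod_{i=0}^{m-1}\frac{\nu+2i}{n-1+2i}.$$

Let $W=\Lambda/\mathbb E\Lambda$. Then $\operatorname{Var}W=2/\nu-2/n+O(N^{-2})$. In the expansion of $\mathbb EW^m$ in $1/\nu$ and $1/(n-1)$, the terms of total degree $i$ are polynomials in $m$ of degree at most $2i$. Taking finite differences gives $\mathbb E(W-1)^m=O(N^{-\lceil m/2\rceil})$. In particular, all $W_j$ lie in $[\frac12,2]$ except with probability $O(N^{-10})$.

**Averaging.** The conditional shifts satisfy $I\varsigma_j^2=u'W_j/k$. Thus $U=u'\bar W$, where $\bar W$ is the average of the $W_j$. The third and fourth central moments of $\bar W$ are $O(1/(kN)^2)$. Expand (19) around $W_j=1$ and take expectations. The divergence of the mechanism is
$$G(u')+\frac{u'^2}k\Big[\Big(\frac1\nu-\frac4n\Big)G''(u')-\frac{G'(u')}{2n}\Big]+O\Big(\frac1{kN^2}\Big).$$

**Calibration.** The true divergence is continuous in $u$, and it is nondecreasing by the proof of Lemma 1. Use (3) and $8b+\mu^2/2=2a$. The calibrated value is
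$$u'=\mu^2\Big[1-\frac2k\Big(\frac b\nu-\frac an\Big)+O\Big(\frac1{kN^2}\Big)\Big].$$

The error per release is $\frac{kM}{u}\cdot\frac\nu{\nu-2}$. Since $\nu n-(\nu-2)(n+2)=2(M+2)$,
$$\frac{\mathrm{MSE}^{\rm St}_{k,M}}{kMv_0}=1+\frac{2(M+2)}{(\nu-2)(n+2)}+\frac2k\Big(\frac b\nu-\frac an\Big)+O\Big(\frac1{kN^2}\Big).$$
Within the same remainder, we may replace $\nu-2$ by $\nu$, and $a/n$ by $a/(n+2)$. Substituting (2) and $n+2=2\nu/\tau_k$ turns the right side into
$$1+\frac{2R_k(\tau_k)}{k(M+2)}+O\Big(\frac1{kN^2}\Big).$$
Multiplying by $kMv_0$ gives $A_{k,M}+O(1/(k^2M))$. □

## F Matching the bounds

**Proof of Corollary 1.** The last statement follows from Theorems 2 and 3 and the expansion of $C_k$.

For the first, fix $\iota>0$. The same two theorems give $k_1$ such that $k|\mathcal V_{k,M}-A_{k,M}|\le\iota$ for all $k\ge k_1$ and all $M$. For each of the finitely many $k<k_1$, Theorems 1 and 3 give this inequality once $M$ is large. If $a\ne b$, then $kC_k$ stays between two positive constants, which yields the asymptotic equivalence. □

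**Proof of Corollary 2.** The stacked query has dimension $kM$ and sensitivity at most $\sqrt k$. Apply Theorem 3 to it as a single release. The total error is $k\big(kMv_0-C_1+O(1/(kM))\big)$. Divide by $k$ and compare with Corollary 1. □

**Proof of Theorem 4.** Scaling feasible noise upward keeps it feasible. It therefore suffices to consider $\mathbb E\|Z\|^2=kMv_0(1+c/M)$ with $c$ in a fixed bounded interval.

Divide the noise by $\sqrt{kv_0}$ and use the notation of Appendix C with $w_j=1/k$. Then
$$\mathbb EX_j=\frac cM,\qquad\mathbb EX_j^2=\frac4{\tau M}+O(M^{-2}),\qquad\mathbb EX_j^4=O(M^{-2}).$$

Apply Lemma 6, which does not use Assumption 1, with $\beta_j=(\tau/2-1)X_j$. Outside its neighborhood, $|\Lambda|=O(1+|X|)$, so that region contributes $O(M^{-2})$. By independence, the mixed quadratic terms also contribute $O(M^{-2})$. Equations (8) and (9) give
$$\mathbb E\Lambda=\frac1{kM}\Big[\frac4\tau\Big(k+b-(k+a)\frac{\tau^2}4\Big)+(2\tau-4)(k+a)+2(a-b)\Big]+O(M^{-3/2}).$$
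The bracket equals $2R_k(\tau)$. Privacy requires $\mathbb E\Lambda\le c/M$, which is the stated bound.

Finally,
$$R_k(\tau)=R_1(\tau)+(k-1)\frac{(2-\tau)^2}{2\tau},\qquad R_1(\tau_1)=-\sqrt{(1+a)(1+b)}\;\frac{(2-\tau_1)^2}{2\tau_1}.$$
Together these give the formula for $R_k(\tau_1)$. □
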